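# A Counting Proof that Pareto Improvements over Deferred Acceptance Preserve School Composition under Tiered Priorities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that every school gives each advantaged student priority over each marginalized student. Ortega, Ziegler, Arribillaga and Zhao (2025) proved that any mechanism that weakly Pareto-dominates Deferred Acceptance (DA) then gives each school as many students of each group as DA does. I derive this theorem in a few lines from the definition of stability, without envy digraphs, trading cycles or auxiliary markets. The same proof covers any number of priority tiers common to all schools, and any stable matching in place of DA's.

**Keywords.** school choice, deferred acceptance, stable-dominating mechanisms, segregation.

**JEL classification.** C78, D47.

## 1. Introduction

A school district that assigns students by the student-proposing Deferred Acceptance (DA) algorithm obtains a stable matching, but may leave mutually beneficial exchanges unrealized. *Stable-dominating* mechanisms, such as that of Kesten (2010), can carry out these exchanges while leaving nobody worse off than under DA.

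Ortega, Ziegler, Arribillaga and Zhao (2025), henceforth OZAZ, found a sharp limit to such reforms. If all schools rank all advantaged students above all marginalized students, no stable-dominating mechanism changes the number of students from either group at any school. This note gives a shorter, self-contained proof of their theorem.

***A Motivating Example.*** In Table 1, students $i_1,i_2,i_3$ are advantaged and $i_4,i_5,i_6$ are marginalized. School $s_3$ has two seats, schools $s_1,s_2,s_4$ have one each, and $s_\emptyset$ stands for being unassigned.

**Table 1.** Preferences (left) and priorities (right), with the DA matching boxed. Unlisted options rank below listed ones.

| $i_1$ | $i_2$ | $i_3$ | $i_4$ | $i_5$ | $i_6$ | | $s_1$ | $s_2$ | $s_3$ | $s_4$ |
|:-:|:-:|:-:|:-:|:-:|:-:|:-:|:-:|:-:|:-:|:-:|
| $s_2$ | $s_1$ | $s_1$ | $s_4$ | $s_3$ | $s_1$ | | $i_1$ | $i_3$ | $i_1$ | $i_1$ |
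| $\boxed{s_1}$ | $\boxed{s_2}$ | $\boxed{s_3}$ | $\boxed{s_3}$ | $\boxed{s_4}$ | $s_3$ | | $i_3$ | $i_2$ | $i_3$ | $i_3$ |
| | | | | | $\boxed{s_\emptyset}$ | | $i_2$ | $i_1$ | $i_2$ | $i_2$ |
| | | | | | | | $i_4$ | $i_4$ | $i_4$ | $i_5$ |
| | | | | | | | $i_5$ | $i_5$ | $i_6$ | $i_4$ |
| | | | | | | | $i_6$ | $i_6$ | $i_5$ | $i_6$ |

The DA matching is inefficient: $i_1$ and $i_2$ would gladly swap, and so would $i_4$ and $i_5$. Neither swap changes any school's composition, and this can be seen without finding the swaps.

The only schools that an advantaged student wants to move to are $s_1$ and $s_2$, and both are already full of advantaged students. So a Pareto improvement cannot raise the number of advantaged students anywhere. All three must still be placed, so it cannot lower that number anywhere either. The same reasoning, applied to all six students, fixes each school's total enrollment, and therefore its number of marginalized students. This is the whole of the general proof.

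## 2. Related Literature

***Preservation of Segregation.*** The result proved here is Theorem 1 of OZAZ. Their proof works in DA's envy digraph and treats advantaged-only, marginalized-only and mixed schools separately. It invokes three propositions:

- some marginalized student cannot be improved;
- no trading cycle contains members of both groups;
- advantaged students at mixed schools cannot be improved.

These draw on earlier results about unimprovable students, including their characterization by cycles. The argument can be trimmed to three steps: enrollments do not change, every improvement therefore decomposes into trading cycles, and no cycle mixes the groups.

The closest antecedent of my proof is an informal remark that follows theirs. OZAZ suggest viewing the market in two stages, with advantaged students placed first and marginalized students competing for the remaining seats, and applying invariance of enrollments to each stage. They also note that the theorem extends to several tiers. A revised version (Ortega et al., 2026) states the result for tiered priorities. I have seen only its abstract, so my comparisons refer to the June 2025 version.

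***Invariance of Enrollments.*** It is known that a Pareto improvement over a stable matching leaves every school's enrollment unchanged (Erdil and Ergin, 2008; Tang and Yu, 2014; Alva and Manjunath, 2019). The standard argument is that no school can gain students, and hence none can lose any. Similar counting is familiar from the rural hospitals theorem (Gale and Sotomayor, 1985; Roth, 1986). I borrow this device.

***Contribution.*** Both the trimmed cycle argument and the two-stage argument start from invariance of enrollments and add a construction: a cycle decomposition in one case, and two submarkets with residual quotas in the other. I observe that no construction is needed. The count that proves invariance of enrollments also works, in the original market, for any set of students who outrank all others, and marginalized students are then handled by subtraction. The entire proof is thus barely longer than that of the lemma from which the other arguments start.

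## 3. Model

The setting is that of Abdulkadiroğlu and Sönmez (2003), in the notation of OZAZ. A school choice problem $P$ has finite sets $I$ of students and $S$ of schools. Student $i$ has a strict preference $\succ_i$ over $S$. School $s$ has a quota $q_s$ and a strict priority order $\triangleright_s$ over $I$. The set $S$ includes a null school $s_\emptyset$ of unlimited capacity, which receives the unassigned students.

A *matching* $\mu$ assigns each student $i$ a school $\mu_i\in S$, with at most $q_s$ students at each school $s$. For $T\subseteq I$, write

$$N_s(\mu,T)=|\{i\in T:\mu_i=s\}|$$

for the number of members of $T$ at school $s$. A matching $\nu$ *weakly Pareto-dominates* $\mu$ if, for every student $i$, either $\nu_i=\mu_i$ or $\nu_i\succ_i\mu_i$.

Student $i$ *desires* $s$ in $\mu$ if $s\succ_i\mu_i$. The matching $\mu$ is *stable* if, whenever a student $i$ desires a school $s$, all $q_s$ seats of $s$ are held in $\mu$ by students with higher priority than $i$ at $s$. This combines the usual two requirements, that no desired seat is wasted and no priority is violated. The null school is never full, so nobody desires it in a stable matching, and its priority order plays no role.

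In each round of DA, every student not currently held applies to her favorite school among those that have not rejected her. Each school $s$ pools its new applicants with the students it holds, keeps the $q_s$ with highest priority (or all, if there are fewer), and rejects the others. The first round without rejections yields the matching $\mathtt{DA}(P)$.

A *mechanism* $M$ selects a matching $M(P)$ for each problem $P$. It is *stable-dominating* if $M(P)$ weakly Pareto-dominates $\mathtt{DA}(P)$ for every $P$. It need not be Pareto-efficient.

### 3.1 A Preliminary, Known Result

Only one fact about DA is needed. Its proof is included for completeness.

**Lemma 1** (Gale and Shapley, 1962). *The matching $\mathtt{DA}(P)$ is stable.*

*Proof.* If $i$ desires $s$ in $\mathtt{DA}(P)$, then $s$ rejected $i$ in some round. At the end of that round, $s$ held $q_s$ students with higher priority than $i$. This remains true afterwards, because $s$ gives up a student only for one with higher priority. ∎

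## 4. Results

### 4.1 Counting and Segregation

Call $T\subseteq I$ a *top set* if every school gives each member of $T$ higher priority than each non-member. In particular, $I$ itself is a top set.

**Proposition 1.** *Let $\mu$ be a stable matching, let $\nu$ be a matching that weakly Pareto-dominates $\mu$, and let $T$ be a top set. Then $N_s(\nu,T)=N_s(\mu,T)$ for every school $s$.*

*Proof.* Suppose that $N_s(\nu,T)>N_s(\mu,T)$ for some $s$. Then some $i\in T$ is at $s$ in $\nu$ but not in $\mu$, so she desires $s$ in $\mu$. By stability, $\mu$ fills $s$ with students who outrank $i$ there, and these belong to $T$ because $T$ is a top set. Hence $N_s(\nu,T)>N_s(\mu,T)=q_s$, which violates the quota.

Therefore $N_s(\nu,T)\le N_s(\mu,T)$ for every $s\in S$. Both sides sum over $S$ to $|T|$, so all these inequalities are equalities. ∎

Now partition $I$ into a set $Y$ of *advantaged* students and a set $Z$ of *marginalized* students. A school is *fully segregated* in a matching if its students all belong to $Y$ or all belong to $Z$.

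**Theorem 1** (OZAZ). *Suppose that in problem $P$ every school gives each student in $Y$ higher priority than each student in $Z$. Then, for every stable-dominating mechanism $M$ and every school $s$,*

$$N_s(M(P),Y)=N_s(\mathtt{DA}(P),Y)\qquad\text{and}\qquad N_s(M(P),Z)=N_s(\mathtt{DA}(P),Z).$$

*In particular, every school that is fully segregated in $\mathtt{DA}(P)$ is fully segregated in $M(P)$.*

*Proof.* By Lemma 1, Proposition 1 applies with $\mu=\mathtt{DA}(P)$ and $\nu=M(P)$. Taking $T=Y$ gives the first equality. Subtracting it from the equality for $T=I$ gives the second. A school is fully segregated exactly when one of its two counts is zero. ∎

The same subtraction handles several tiers. Suppose that $I$ is partitioned into $I_1,\dots,I_K$, and that every school ranks all of $I_k$ above all of $I_\ell$ whenever $k<\ell$. Each union $I_1\cup\dots\cup I_k$ is a top set. Taking successive differences in Proposition 1 shows that a Pareto improvement over any stable matching preserves the number of students from each tier at each school.

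### 4.2 Groups without Uniform Priority

The following is not needed for Theorem 1. It shows what the count still gives when a group is not a top set.

**Proposition 2.** *Let $\mu$ be a stable matching, let $\nu$ be a matching that weakly Pareto-dominates $\mu$, and let $T\subseteq I$ be arbitrary. Let $e$ be the number of students outside $T$ whose school in $\mu$ is desired in $\mu$ by some member of $T$. Then*

$$\sum_{s\in S}\bigl|N_s(\nu,T)-N_s(\mu,T)\bigr|\le 2e.$$

*Proof.* As before, a school $s$ with $N_s(\nu,T)>N_s(\mu,T)$ is desired by a member of $T$, and so is full in $\mu$. Its gain is at most $q_s-N_s(\mu,T)$. This is the number of students outside $T$ whom $\mu$ places at $s$, and all of them are counted in $e$. The gains therefore total at most $e$, and total losses equal total gains. ∎

For an example, return to Table 1 and take $T=\{i_1,i_3\}$. This set fails to be a top set only because $i_2\triangleright_{s_2}i_1$. In the DA matching, its members desire only $s_1$ and $s_2$, which are held by $i_1$ and $i_2$, so $e=1$. When $i_1$ and $i_2$ swap, $s_1$ loses a member of $T$ and $s_2$ gains one. Thus the bound is attained, and one reversed pair at one school can overturn the conclusion of Theorem 1.

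## 5. Conclusion

When all schools rank one group above the other, a stable matching has already filled with advantaged students every school that an advantaged student would like to enter. A Pareto improvement cannot increase their number at any school, and so cannot decrease it at any school. Total enrollments are fixed for the same reason, and the theorem of OZAZ follows by subtraction.
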